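# Long-Run Behavior under Arbitrary Finite Model Hierarchies: Cournot Duopoly with a Nearly Known Demand Intercept

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear Cournot duopoly of Murooka and Yamamoto (2021). Myopic Bayesian firms learn the demand intercept, capacity does not bind, and one firm holds an arbitrary finite hierarchy of views about the demand slope. That firm's quantity is asymptotically a continuous function of the rescaled price history. Our main result is a converse. In the limit as the interval of possible intercepts shrinks, hierarchies that are correct up to order $n\ge2$ generate every such function whose values survive $n$ rounds of iterated dominance, and no others. This requires large misspecification at high orders, and we determine how large. When the interval is small enough, all steady states can be placed near any interior surviving quantity while, with probability arbitrarily close to one, play approximately follows any given cycle of surviving quantities in logarithmic time. For example, play can stay near the Stackelberg outcome forever although every steady state is near the Cournot outcome.

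**JEL Codes:** C73, D43, D83

**Keywords:** model misspecification, model hierarchy, learning, non-convergence, universal approximation

## 1 Introduction

A firm that cannot observe its rival's output must guess it in order to learn from prices. The guess depends on the model it attributes to the rival, on the model it thinks the rival attributes to it, and so on. Murooka and Yamamoto (2021, henceforth MY) build a theory of learning for such *model hierarchies*. For any finite hierarchy, they show that if the action frequency of myopic players converges, its limit is a generalized Berk-Nash equilibrium. For misspecification of low order, they give conditions for convergence and use steady states to evaluate a bias. How much more can be said about a general finite hierarchy?

We answer this question in one of their own examples, Cournot duopoly with linear demand. The unknown intercept lies in $[1-d,1+d]$ and the prior is common knowledge. One firm is unbiased. The other knows the true slope and knows that its rival does, but may be wrong at higher orders.

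Two restrictions on this firm's behavior are easy to establish. First, in the long run its quantity is a continuous function of the price history, with dates measured as fractions of the current date. We call such a function a *rule*. Second, if the hierarchy is correct up to order $n$, the quantity is within $d$ of one that survives $n$ rounds of iterated dominance in the static game.

We show that as $d\to0$ there is no third restriction: every rule with values in that range is approximated by a finite hierarchy. To fix ideas, the firm may flood the market after a spell of low prices, as if it were punishing a deviation. It may instead react only to the gap between early and recent prices, or disregard the most recent half of its data. All of these patterns can come from myopic Bayesian learning about one number. When $d=0$, by contrast, every hierarchy produces a constant quantity.

The hierarchies we use are far from the truth at high orders, and they have to be. Perceived demand becomes flatter by a factor of about two per order, and the depth is of order $1/d$. A slower geometric rate yields only constant rules in the limit, and at this rate the order of the depth cannot be reduced.

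We then show that, for small $d$, steady states and long-run play can be chosen independently. All steady states may say that a bias raises the firm's profit while, with probability close to one, the bias lowers it in every late period. So steady-state analysis cannot be extended to general hierarchies under MY's regularity and identifiability assumptions (their Assumptions 1–3), even as an approximation.

Section 2 describes the model, Section 3 gives the characterization, and Section 4 applies it. Section 5 discusses earlier work. The main proofs are in the Appendix.

## 2 Setup

Firms $0$ and $1$ choose unobservable quantities $x_0^t,x_1^t\ge0$ in periods $t=1,2,\dots$. Both observe the price net of marginal cost,
$$y^t=p^t+\varepsilon^t,\qquad p^t=\theta^*-x_0^t-x_1^t,$$
where the $\varepsilon^t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Firm $i$ earns $x_i^ty^t$. The state $\theta^*$ lies in $\Theta=[1-d,1+d]$, where $0<d\le1/100$. The common prior has a continuous, strictly positive density $\mu$. Up to a choice of units, this is MY's example (8), as specified in their Appendix C. Probabilities are conditional on $\theta^*$.

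A *hierarchy* for firm 1 is a sequence $w=(w_1,w_2,\dots)$ of positive numbers. In the model of order $k$, the expected price is $\theta$ minus total output divided by $w_k$. Firm 1 holds model 1, believes that its rival holds model 2, believes that the rival attributes model 3 to it, and so on.

All hierarchies are *finite*: for some $K$, called the *depth*, $w_{k+2}=w_k$ for all $k\ge K$. A hierarchy is *correct up to order $n$* if $w_1=\dots=w_n=1$. Firm 0 is unbiased. It has $w_0=1$ and knows $w$.

Following MY, we describe play by agents $k=0,\dots,K+1$. Agents 0 and 1 are the firms, and the others are hypothetical. Agent $k$ holds model $k$ and regards agent $k+1$ as her rival, where agent $K+2$ means agent $K$. Write
$$(Cu)^t=\frac1{t-1}\sum_{s<t}u^s,\qquad (Cu)^1=0,$$
for the running average of a sequence $u$. By Bayes' rule, agent $k$'s posterior density in period $t$ is proportional to
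$$\mu(\theta)\exp\Big(-\frac{(t-1)(\theta-e_k^t)^2}{2\sigma^2}\Big),\qquad e_k=C\Big(y+\frac{x_k+x_{k+1}}{w_k}\Big).\tag{1}$$
Let $m_k^t\in\Theta$ be its mean. Agents are myopic, so
$$x_k^t=\tfrac12\,(w_km_k^t-x_{k+1}^t)^+.\tag{2}$$
These equations determine play uniquely.

Let $P_\Theta$ be the projection onto $\Theta$. A *steady state* is a profile $(x_k,\theta_k)_k$ such that, with $p=\theta^*-x_0-x_1$,
$$x_k=\tfrac12(w_k\theta_k-x_{k+1})^+,\qquad\theta_k=P_\Theta\Big(p+\frac{x_k+x_{k+1}}{w_k}\Big).$$
One exists by Brouwer's theorem. Kullback-Leibler minimizers and static equilibria are unique here, so these are all the generalized Berk-Nash equilibria (MY, Section 5.3.2).

For each hierarchy, quantities are bounded, so we may impose a capacity that never binds. MY's Assumptions 1–3 then hold. We do not impose their Assumption 4(iii), which requires Kullback-Leibler minimizers to satisfy the first-order condition. Remark 1 explains its role.

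## 3 Higher-Order Misspecification: Characterization

### 3.1 Long-Run Rules

Let $B(x)=(1-x)^+/2$ be the static best response at $\theta=1$. The quantities surviving $n$ rounds of iterated dominance form the interval $I_n=B^n([0,\infty))$. For example, $I_2=[1/4,1/2]$ and $I_3=[1/4,3/8]$. If $w$ is correct up to order $n\ge2$, then (2) gives
$$|x_1^t-B^n(x_{n+1}^t)|\le d,\qquad|1-2p^t-x_1^t|\le3d.\tag{3}$$
Hence $p^t$ always lies in $J=[1/5,2/5]$. The same bounds hold in a steady state.

Given $p=(p^t)\in J^{\mathbb N}$ and $r>0$, the *rescaled history* is $\pi_r(s)=p^{\lceil rs\rceil}$ for $s\in(0,1]$. Thus $\pi_{t-1}$ is the history before period $t$. Let $\mathcal P$ be the set of measurable functions $q:(0,1]\to J$, identified almost everywhere, with the metric
$$\rho(q,q')=\sup_{r\le1}\Big|\int_0^r(q-q')\,ds\Big|.$$
It is compact by the Arzelà–Ascoli theorem.

**Definition 1.** A *rule* is a continuous function $F:\mathcal P\to\mathbb R$.

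Any continuous function of average prices over finitely many windows, such as the first tenth or the last half of the history, is a rule. Such averages are asymptotically the same for realized and expected prices.

Equations (1) and (2) define firm 1's quantity for any price sequence $y=p+\varepsilon$, however $p$ is generated.

**Proposition 1** (Long-Run Rule). *For each hierarchy $w$ and each $d$, there is a unique rule $R_w$ such that almost surely*
$$\lim_{t\to\infty}\ \sup_{p\in J^{\mathbb N}}|x_1^t-R_w(\pi_{t-1})|=0.$$
*It does not depend on $\mu$ or $\sigma$. In a steady state with price $p\in J$, the quantity $x_1$ is the value of $R_w$ at the constant history $p$.*

### 3.2 Which Rules Arise?

**Proposition 2** (Characterization). *Fix $n\ge2$.*

*(i) If $w$ is correct up to order $n$, every value of $R_w$ is within $d$ of $I_n$.*

*(ii) Let $F$ be any rule with values in $I_n$, and let $\eta>0$. There is $L$ such that for every $d<1/L$, some hierarchy $w$ that is correct up to order $n$ satisfies*
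$$\max_{\mathcal P}|R_w-F|\le\eta.$$
*This hierarchy has depth at most $L/d$, and $w_k\le L2^k$ for all $k$.*

Thus the uniform limits of these long-run rules as $d\to0$ are exactly the rules with values in $I_n$.

To see the intuition, note that an agent who produces $x_k>0$ expects the price $x_k/w_k$. Her belief goes to the top of $\Theta$ if prices have on average exceeded her forecasts by enough, and to the bottom if they have fallen short by enough. When $d$ is small, she acts as a switch. Her influence on firm 1 is of order $2^{-k}w_kd$, so with $w_k$ of order $2^k$, about $1/d$ switches have a substantial joint effect.

An agent's forecasts depend on the quantities of the agents behind her. Those agents can therefore insert a statistic of the price history into her threshold, and agents of lower order can later remove the statistic from the quantity. What remains is a nonlinear function of the statistic's running average and the average price. Repeating this operation generates every rule.

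The next result shows that the size bounds in part (ii) have the right order.

**Proposition 3** (Necessary Size of Misspecification). *For any hierarchy,*
$$\max R_w-\min R_w\le2d\sum_{k\ge1}2^{-k}w_k.$$
*Hence, if $w_k\le Lc^k$ for fixed $L$ and $c<2$, only constant rules arise in the limit as $d\to0$. If $w_k\le L2^k$, the depth satisfies $K+2\ge(\max R_w-\min R_w)/(2Ld)$.*

### 3.3 Order-Dependent Priors

MY's general framework also lets each order have its own parameter set and prior. With this freedom, the firms' own uncertainty need not be small.

In this subsection only, let model $k$ consist of $w_k$, a compact interval $\Theta_k\subset(0,\infty)$, and a prior with continuous positive density on $\Theta_k$. The models again repeat with period two after some order. Let $J$ be any compact interval of positive prices. The proof of Proposition 1 shows that if agent $k+1$ follows a rule $G\ge0$, then agent $k$ follows a rule $\Phi_k(G)$, where the operator $\Phi_k$ depends only on model $k$.

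**Corollary 1.** *Fix any first $n$ models. The long-run rules of the hierarchies that begin with these models form a dense subset of $\{\Phi_1\circ\dots\circ\Phi_n(G):G\text{ is a nonnegative rule}\}$.*

So knowledge of the first $n$ orders reveals only that the firm applies $n$ best responses to some rule.

## 4 Higher-Order Misspecification: Applications

We return to the common prior and let the two firms generate the prices.

### 4.1 Laws of Motion

Let $\bar x_j^t$ be firm 1's average quantity over the periods in $[2^{-j}t,2^{1-j}t)$.

**Corollary 2.** *Fix $n\ge2$, a continuous function $g:\mathbb R^\ell\to I_n$, and $\eta>0$. For all sufficiently small $d$, there is a hierarchy, correct up to order $n$, such that for every $\theta^*$, almost surely,*
$$\limsup_{t\to\infty}|x_1^t-g(\bar x_1^t,\dots,\bar x_\ell^t)|\le\eta.$$

To prove this, apply Proposition 2 to the rule that evaluates $g$ at the averages of $1-2q$ over the windows $[2^{-j},2^{1-j}]$. Then use Proposition 1, (3), and uniform continuity of $g$ on bounded sets.

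### 4.2 Steady States and Long-Run Play

Corollary 2 leaves open the possibility that play settles near a rest point of the prescribed law. The next proposition controls the path itself.

**Proposition 4** (Steady States and Cycles). *Fix $n\ge2$, a point $x^\circ$ in the interior of $I_n$, a continuous periodic function $f:\mathbb R\to I_n$, and $\eta\in(0,1)$. For all sufficiently small $d$, and any $\mu$ and $\sigma$, there is a hierarchy, correct up to order $n$, such that for every $\theta^*$:*

*(i) Every steady state satisfies $|x_1-x^\circ|\le\eta$.*

*(ii) With probability at least $1-\eta$, there is a Lipschitz function $\chi$ with $|\chi'-1|\le\eta$ almost everywhere such that*
$$|x_1^t-f(\chi(\log t))|\le\eta\quad\text{for all large }t.$$

The function $\chi$ allows the phase of the cycle to drift slowly. No relation between $f$ and $x^\circ$ is required, and $f$ may be constant.

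For example, take $n=2$, $x^\circ=1/3$, and $f\equiv1/2$. Every steady state gives firm 1 approximately the Cournot profit $1/9$. Yet with high probability, its expected profit is close to the Stackelberg leader's profit $1/8$ in all late periods.

Alternatively, take $x^\circ$ near $1/2$ and $f\equiv1/4$. Every steady state now says that the bias raises profit to about $1/8$. With high probability, the bias lowers it to about $3/32$.

MY's Proposition 11 states that the limit of a convergent action frequency is a steady state. These examples show that it has no approximate version, uniform over hierarchies and parameter intervals, in terms of the firms' actions. Those actions can stay in an arbitrarily small set that is a fixed distance from all steady states.

**Remark 1.** Beliefs at the boundary of $\Theta$ are essential for Proposition 4. Suppose that $w$ is correct up to order 2 and that the distance from $e_1^t$ to $\Theta$ vanishes, as it does under MY's Assumption 4(iii). Then $m_1^t-e_1^t\to0$ by Lemma 1 below, and (1) and (2) give
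$$e_1^{t+1}-e_1^t=(p^t-x_1^t+\varepsilon^t+o(1))/t.$$
The sequence $e_1$ is bounded, $\sum\varepsilon^t/t$ converges almost surely, and $p^t=(\theta^*-x_1^t)/2+o(1)$. Hence $(\log T)^{-1}\sum_{t\le T}x_1^t/t\to\theta^*/3$, so the firm produces the Cournot quantity on average in logarithmic time.

**Remark 2.** We do not know whether probability one can be attained in Proposition 4, or whether Proposition 2(ii) holds with $d$ fixed and the size bounds removed.

## 5 Related Literature

The study of misspecified Bayesian learning goes back to Berk (1966). Esponda and Pouzo (2016) introduce Berk-Nash equilibrium. Esponda, Pouzo, and Yamamoto (2021) and Heidhues, Kőszegi, and Strack (2021) prove convergence results for a single agent with a one-dimensional parameter, and MY's Propositions 13–15 give multi-player counterparts.

It is known that learning can fail. Nyarko (1991) and Esponda, Pouzo, and Yamamoto (2021) give examples of cycles. Closest to our setting, Murooka and Yamamoto (2023, 2025) show that an arbitrarily small bias can destroy correct learning when players are wrong about each other's bias. They need only a small bias, whereas we need a large one at high orders. We ask for the whole set of long-run rules that hierarchies can generate, and show that it leaves play and steady states essentially unrelated.

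Our characterization is in the spirit of the structure theorem of Weinstein and Yildiz (2007a). Weinstein and Yildiz (2007b, 2011) study the influence of high-order beliefs in static games, including Cournot competition. The role of the intervals $I_n$ and of the factor $2^{-k}$ is familiar from their work. Chen (2012), Penta (2012), and Weinstein and Yildiz (2013) obtain structure theorems for dynamic games using rich spaces of payoff functions. Here every order has the same linear stage game up to one number, and all dependence on history is produced by Bayes' rule. Boldrin and Montrucchio (1986) prove a result of a similar kind for optimal growth.

The proof of Proposition 2 treats a hierarchy as a deep network with one unit per layer. Lin and Jegelka (2018) prove universal approximation for residual networks with one hidden unit per layer. Their layers have free linear weights and pass on a vector, while ours have a single parameter and pass on one quantity. We borrow three standard ideas: computing a temporary value and later erasing it (Bennett, 1973), extracting monomials from functions of linear forms (as in Leshno et al., 1993), and approximating functionals of a history by polynomials in linear filters (Boyd and Chua, 1985). Lemma 5 uses the classical method of averaging.

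## A Proofs

### A.1 Preliminaries

Sections A.1 and A.2 hold for any compact interval $J$. Section A.3 uses only that $J$ is a compact subinterval of $(0,1/2)$.

Fix a noise sequence with $(C\varepsilon)^t\to0$. Almost every sequence has this property. A *process* is a bounded real function $u$ of the period $t$, the sequence $p\in J^{\mathbb N}$, and an auxiliary argument from an arbitrary set. The auxiliary argument is needed only in Section A.6. Put
$$\|u\|=\limsup_{t\to\infty}\ \sup|u^t|,$$
where the supremum is over $p$ and the auxiliary argument. Write $u\approx v$ if $\|u-v\|=0$. The word "eventually" and the symbol $o(1)$ are uniform in the same sense. Note that $\|Cu\|\le\|u\|$. We identify a rule $F$ with the process $F(\pi_{t-1})$, defined arbitrarily at $t=1$.

**Lemma 1.** *(i) For a rule $F$, $\|F\|=\max_{\mathcal P}|F|$.*

*(ii) The formula $(CF)(q)=\int_0^1F(q(s\,\cdot))\,ds$ defines a rule. Its process is $\approx$ the running average of the process $F$.*

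*(iii) If the statistic $e$ in (1) is a process, then the posterior mean satisfies $m\approx P_\Theta(e)$.*

*Proof.* (i) Averaging $q$ over $t-1$ equal intervals gives a history $\pi_{t-1}$ within $O(1/t)$ of $q$.

(ii) Continuity follows from $\rho(q(s\,\cdot),q'(s\,\cdot))\le\rho(q,q')/s$ and dominated convergence. Also,
$$(CF)(\pi_{t-1})=\frac1{t-1}\int_0^{t-1}F(\pi_r)\,dr.$$
The claim follows because $\rho(\pi_r,\pi_{\lfloor r\rfloor})=O(1/r)$ and $F$ is uniformly continuous.

(iii) Let $\hat\theta=P_\Theta(e)$. Since $e$ is bounded, there is $c$ such that on $\Theta$,
$$(\theta-\hat\theta)^2\le(\theta-e)^2-(\hat\theta-e)^2\le c|\theta-\hat\theta|.$$
So for any $\zeta>0$, the posterior odds of $\{|\theta-\hat\theta|>\zeta\}$ against $\{|\theta-\hat\theta|<\zeta^2/2c\}$ are $O(e^{-(t-1)\zeta^2/4\sigma^2})$. *Q.E.D.*

Define the rules $z_1(q)=\int_0^1q$ and $z_{j+1}=Cz_j$. Then $Cy\approx z_1$, and induction gives
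$$z_{j+1}(q)=\frac1{j!}\int_0^1q(s)\,(\log(1/s))^j\,ds.\tag{4}$$

### A.2 Proof of Proposition 1

We argue downward from agent $K$. Write $X=x_k+x_{k+1}$ for the total output that agent $k$ expects. By Lemma 1,
$$w_km_k\approx A_k(X):=P_{w_k\Theta}(w_kz_1+CX).$$
The map $A_k$ is 1-Lipschitz on processes and maps rules to rules.

For the last two agents, put $\alpha=w_Km_K$ and $\alpha'=w_{K+1}m_{K+1}$. Solving (2) gives
$$X=\max\{\alpha/2,\ \alpha'/2,\ (\alpha+\alpha')/3\},\qquad x_K=(\alpha-X)^+.$$
Substituting $A_K(X)$ and $A_{K+1}(X)$ gives $X\approx\Psi(X)$, where $\Psi$ is a contraction with modulus $2/3$. It has a unique fixed point $X^*$ among rules. By Lemma 1(ii), $\|X-X^*\|\le\frac23\|X-X^*\|$, so $X\approx X^*$. Hence $x_K$ is $\approx$ a nonnegative rule.

Now suppose $x_{k+1}\approx G$ for a nonnegative rule $G$. Then
$$X\approx\max\{G,\ (G+A_k(X))/2\}.\tag{5}$$
The right-hand side is a contraction in $X$ with modulus $1/2$. Let $X^*$ be its fixed point among rules. As before, $x_k\approx\Phi_k(G):=X^*-G\ge0$. Continuing to $k=1$ gives $R_w$, which is unique by Lemma 1(i). None of these equations involves $\mu$ or $\sigma$.

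At a constant history $q$, we have $(CF)(q)=F(q)$. There the fixed-point equations reduce to the steady-state equations of agents $1,\dots,K+1$ at that price. These have a unique solution by the same contractions. *Q.E.D.*

### A.3 Proof of Proposition 2

Part (i) follows from (3), Proposition 1, and Lemma 1(i). We prove part (ii).

Set $v_k=2^{-k}x_k$ and $\lambda_k=2^{-k-1}w_k$. For $k<K$, equations (1) and (2) say that agent $k$ turns the input $u=v_{k+1}$ into the output $v=v_k$ according to
$$v=(\lambda m-u)^+,\qquad e=C\Big(y+\frac{v+2u}{2\lambda}\Big),\tag{6}$$
with $\lambda=\lambda_k$. Call this map a *layer* of *weight* $\lambda$. A *block* is a finite sequence of layers, listed in the order in which they are applied. Multiplying the input and all weights by a positive constant multiplies the output by that constant.

Let $Z=2z_1$. Fix $b\in(0,1/8)$ such that $Z$ takes values in $[4b,1-4b]$, and assume $d<b^3/4$.

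**Lemma 2.** *Suppose that a layer's output is eventually positive. Then $m=1+d-o(1)$ wherever $Z-Cv/\lambda\ge4d$, and $m=1-d+o(1)$ wherever $Z-Cv/\lambda\le-4d$. In particular, $m\approx1+d$ if eventually $v/\lambda\le3b$, and $m\approx1-d$ if eventually $v/\lambda\ge1-3b$.*

*Proof.* Eventually $u=\lambda m-v$, so (6) gives $e\approx Cm+(Z-Cv/\lambda)/2$. Since $(Cm)^t\in\Theta$ for $t\ge2$, the claims follow from Lemma 1(iii). *Q.E.D.*

Call a rule $F$ *addable* if for all $U,\zeta>0$ there is $L$ with the following property. For each $d<1/L$, there is a block with an even number of layers, at most $L/d$ of them, and with weights at most $L$, whose output $v$ satisfies
$$\|v-(u+F)^+\|\le\zeta$$
for every nonnegative input process $u$ with $\|u\|\le U$. The block must not depend on $\mu$, $\sigma$, the noise sequence, or the auxiliary set. Let $\mathcal V$ be the set of addable rules. We will show that $\mathcal V$ contains every rule.

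**Lemma 3.** *$\mathcal V$ is a closed vector space that contains the constants.*

*Proof.* To add a constant $c$, use the weights $M$ and $M+c$, where $M=2(U+|c|+1)$. The first output is eventually positive. The second is eventually within $(2M+|c|)d$ of $(u+c)^+$.

Closure under uniform limits is immediate from the definition. Closure under positive multiples follows by rescaling the weights.

For $F,G\in\mathcal V$, let $c=\|F\|+\|G\|$ and add $c$, $F$, $G$, and $-c$ in turn. Without errors, the first three outputs are nonnegative before truncation, and the result is $(u+F+G)^+$. Truncation is 1-Lipschitz, so the total error is at most the sum of the four errors.

To add $-F$, place a block that adds $F$ between two layers of weight $M=2(U+\|F\|+1)$. Up to that block's error and $2Md$, the successive outputs are $M-u$, then $M-u+F$, then $(u-F)^+$.

Each construction uses a fixed number of blocks and extra layers, so the size bounds are preserved. *Q.E.D.*

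**Lemma 4.** *If $F\in\mathcal V$ and $\|F\|\le b$, then $\psi(Z-CF)\in\mathcal V$ for every polynomial $\psi$.*

*Proof.* Put $Y=Z-CF$, which takes values in $[3b,1-3b]$. On this interval a polynomial is a difference of strictly increasing continuous functions. By Lemma 3, it therefore suffices to treat an increasing homeomorphism $\psi:[3b,1-3b]\to[0,1]$. Extend it by $0$ on the left and $1$ on the right.

*Step 1: one switch.* Let $\Lambda=1/b$ and $\Delta\in[0,1]$. A *cell* consists of four layers with weights
$$\frac{\Lambda}{1-d},\qquad\frac{\Lambda^2}{1-d},\qquad\frac{\Lambda^2-\Lambda+1-\Delta}{1+d},\qquad1.$$
Suppose that its input $h\ge0$ eventually satisfies $h+\Delta\in[b,1-b]$.

In the first layer, eventually $v/\lambda\ge1-d-b$. By Lemma 2, its output is $\approx\Lambda-h$. In the second layer, $v/\lambda\ge1-d-b-o(1)$, so its output is $\approx\Lambda^2-\Lambda+h$.

The third weight lies in $[\Lambda,\Lambda^2]$. The third output therefore lies between $1-\Delta-h-2d\Lambda^2-o(1)$ and $1-\Delta-h+o(1)$. Since $2d\Lambda^2<b/2$, it is eventually in $(0,1]$, and so $v/\lambda\le b$. By Lemma 2, it is $\approx1-\Delta-h$.

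Hence the output of the cell is eventually positive and is
$$\approx h+\Delta+(m-1),\tag{7}$$
where $m$ is the posterior mean in the fourth layer. Relation (7) has no error in the seminorm, so no error accumulates when cells are chained.

*Step 2: many switches.* Fix $U>0$ and $\zeta\in(0,1)$. Choose $\gamma>0$ so small that $\beta:=\gamma(U+3)\le b$ and $\psi$ varies by at most $\zeta$ on any interval of length $\beta$. Take $d<\gamma\zeta/4$, and set
$$N=\lfloor\gamma/2d\rfloor,\qquad c_j=\psi^{-1}(j/N)\in[3b,1-3b]\quad(j=0,\dots,N).$$

Let $u$ be an input with $\|u\|\le\gamma U$. First add $c_0+F$ with error at most $\gamma\zeta$, and call the output $h_0$. Then apply $N$ cells, the $j$th with $\Delta=c_j-c_{j-1}$. Let $h_j$ be its output and $m_{(j)}$ the posterior mean in its last layer. By induction on $j$,
$$h_j\approx h_0+c_j-c_0+\sum_{i\le j}(m_{(i)}-1),\qquad\|h_j-c_j-F\|\le\gamma(U+2).\tag{8}$$
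Indeed, the first relation implies the second because $Nd\le\gamma/2$. The second implies the hypothesis of Step 1 for the next cell, because $c_{j+1}+F\in[2b,1-2b]$ and $\gamma(U+2)<b$.

By (8), $\|(Z-Ch_j)-(Y-c_j)\|\le\beta-\gamma$. Since $4d<\gamma$, Lemma 2 gives $m_{(j)}=1+d-o(1)$ wherever $c_j\le Y-\beta$, and $m_{(j)}=1-d+o(1)$ wherever $c_j\ge Y+\beta$. Counting thresholds,
$$\psi(Y-\beta)-\frac1N-o(1)\ \le\ \frac1N\sum_{j=1}^N\frac{m_{(j)}-1+d}{2d}\ \le\ \psi(Y+\beta)+o(1).$$
Since $\gamma-2d<2dN\le\gamma$, it follows that
$$\Big\|\sum_{j=1}^N(m_{(j)}-1)-\gamma\big(\psi(Y)-\tfrac12\big)\Big\|\le\gamma\zeta+3d.$$

*Step 3: erasing $F$.* Finally, add $\gamma/2-c_N-F$ to $h_N$, with input bound 1 and error at most $\gamma\zeta$. In the seminorm, the output is within $3\gamma\zeta+3d\le4\gamma\zeta$ of $u+\gamma\psi(Y)$.

Divide all weights by $\gamma$. The resulting block adds $\psi(Y)$ to inputs with $\|u\|\le U$, with error at most $4\zeta$. The cells contribute $4N\le2\gamma/d$ layers with weights at most $2\Lambda^2/\gamma$. The targets and tolerances of the two outer blocks do not depend on $d$, so the size bounds hold. *Q.E.D.*

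*Every rule is addable.* Lemma 4 with $F=0$ and $\psi$ the identity gives $z_1\in\mathcal V$. With the same $\psi$ and general $F$, it shows after rescaling that $C\mathcal V\subset\mathcal V$. Hence every $z_j$ is addable.

Now apply Lemma 4 with $F=-\sum_{j\le\ell}\alpha_jz_j$. For every integer $r\ge1$ and all $\alpha$ near zero,
$$\Big(2z_1+\sum_{j\le\ell}\alpha_jz_{j+1}\Big)^r\in\mathcal V.$$
This is a polynomial in $\alpha$. By interpolation, its coefficients are linear combinations of finitely many of its values near zero. Therefore every monomial of degree $r$ in $z_1,\dots,z_{\ell+1}$ belongs to $\mathcal V$.

The rules $z_j$ separate the points of $\mathcal P$. This follows from (4), the substitution $s=e^{-\tau}$, and the completeness of the Laguerre polynomials in $L^2([0,\infty),e^{-\tau}d\tau)$. By the Stone–Weierstrass theorem and Lemma 3, $\mathcal V$ contains every rule.

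*The hierarchy.* Let $G$ be a nonnegative rule and let $\zeta<1/2$. Take a block that adds $2^{-n-1}G$ with input bound 1 and error $\zeta$. Assign its layers to agents $K-1,\dots,n+1$, in this order. Give agents $K$ and $K+1$ the weight $\zeta$, so that $0\le v_K\le2\zeta$. Then
$$\|x_{n+1}-G\|\le3\cdot2^{n+1}\zeta.\tag{9}$$

The map $B^n$ is an affine bijection from $[0,1]$ onto $I_n$, so we can choose $G$ with $B^n(G)=F$. Set $w_1=\dots=w_n=1$. By (3) and (9), $\|x_1-F\|\le6\zeta+d$. Proposition 1 and Lemma 1(i) give the same bound for $\max|R_w-F|$. The bounds on the depth and on $w_k=2^{k+1}\lambda_k$ come from the definition of addability. *Q.E.D.*

### A.4 Proof of Proposition 3

Extend the agents periodically beyond $K+1$, and let $o_k$ be the diameter of the set of agent $k$'s possible quantities. The $o_k$ are bounded, and (2) gives $o_k\le dw_k+o_{k+1}/2$. Iterating gives the inequality.

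If $w_k\le Lc^k$ with $c<2$, the sum is bounded independently of $d$ and $K$. If $w_k\le L2^k$, periodicity bounds the sum by $L(K-1)+8L/3\le L(K+2)$. *Q.E.D.*

### A.5 Proof of Corollary 1

Section A.2 applies with $\Theta_k$ in place of $\Theta$. Play is unique, so a hierarchy of depth $K$ may be regarded as one of any greater depth. Taking $K>n$ shows that its rule lies in the stated set.

For density, change the unit of price so that $J\subset(0,1/2)$. Let all orders above $n$ use the interval $[1-d,1+d]$ with $d$ small. By (9), agent $n+1$'s rule can be made arbitrarily close to any nonnegative rule $G$. Each $\Phi_k$ is Lipschitz, because the contraction (5) is Lipschitz in $G$. *Q.E.D.*

### A.6 Proof of Proposition 4

We construct a rule under which play spirals out from $x^\circ$ to the cycle. We then add a few agents who keep play away from $x^\circ$ until noise has become negligible.

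*Step 1: an oscillator.* Let $P=2\pi/\omega$ be a period of $f$, and put $f_0(\varphi)=f(\varphi/\omega)-x^\circ$. After changing $f$ by at most $\eta/2$ and shifting its argument, we may assume that $f_0$ is Lipschitz and that its first Fourier coefficient is real and positive:
$$\frac1{2\pi}\int_0^{2\pi}f_0(\varphi)e^{-i\varphi}d\varphi=4r_0>0.$$
Define $g:\mathbb C\to\mathbb R$ by $g(re^{i\varphi})=\min\{1,r/r_0\}f_0(\varphi)$. Then $g$ is Lipschitz, $g(0)=0$, and $x^\circ+g$ takes values in $I_n$.

**Lemma 5.** *The following holds for all sufficiently small $\delta\in(0,1)$ and all $r_1\in(0,r_0)$. Suppose that on $[\tau_0,\infty)$ an absolutely continuous function $a$ satisfies*
$$a'=(i\omega-\delta)a+\delta\xi,\tag{10}$$
*with $|a|\le1$, $|\xi|\le1$, $|\xi-g(a)|\le r_1/4$, and $|a(\tau_0)|\ge r_1$. Then for all large $\tau$, we have $|a|\ge r_0$ and, almost everywhere, $|(\arg a)'-\omega|\le\delta/r_0$.*

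*Proof.* Put $\tilde a=e^{-i\omega\tau}a$. Then $|\tilde a'-\delta H(\tau,\tilde a)|\le\delta r_1/4$, where
$$H(\tau,c)=e^{-i\omega\tau}g(e^{i\omega\tau}c)-c.$$
The function $H$ is Lipschitz in $c$ and vanishes at $c=0$. For $|c|=r>0$, its average over a period is
$$\bar H(c)=(4\min\{r_0/r,1\}-1)\,c.$$

Suppose $r=|\tilde a(\tau)|\ge r_1$. By Gronwall's inequality, $\tilde a$ moves by $O(\delta r)$ during the next period, with a constant that depends only on $g$ and $P$. Hence, for small $\delta$,
$$\tilde a(\tau+P)=\tilde a(\tau)+\delta P\,[\bar H(\tilde a(\tau))+E],\qquad|E|\le O(\delta r)+r_1/4\le r/2.$$
If also $r\le2r_0$, this gives $|\tilde a(\tau+P)|\ge(1+\delta P/2)r$.

In any case $|\tilde a'|\le2\delta$, so for small $\delta$ the modulus changes by at most $r_0/2$ within a period. Therefore the sequence $|\tilde a(\tau_0+jP)|$ reaches $2r_0$ and afterwards stays at or above $3r_0/2$. Between these dates, $|a|\ge r_0$. Finally, $(\arg a)'=\omega+\delta\,\mathrm{Im}(\xi/a)$. *Q.E.D.*

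Fix such a $\delta$ with $\delta<\eta\omega r_0$. Let $\kappa=\delta/|\delta-i\omega|$, so that $\kappa<\min\{r_0,1\}$. Let $x^e=B^n(1)$, an endpoint of $I_n$, and set
$$r_1=\tfrac14\kappa\min\{\eta,|x^e-x^\circ|\},\qquad\nu=r_1/2.$$
Define
$$\mathbf a(q)=\delta\int_0^1s^{\delta-1-i\omega}\,(1-2q(s)-x^\circ)\,ds,\qquad F=x^\circ+g(\mathbf a).$$
The kernel is integrable, so it can be approximated in $L^1$ by step functions. Thus $\mathbf a$ is continuous on $\mathcal P$, and $F$ is a rule with values in $I_n$. For any $p\in J^{\mathbb N}$, the functions
$$a(\tau)=\mathbf a(\pi_{e^\tau}),\qquad\xi(\tau)=1-2p^{\lceil e^\tau\rceil}-x^\circ$$
are bounded by 1 and satisfy (10).

*Step 2: implementing the rule.* Write $F=B^n(G)$, where $G$ takes values in $[0,1]$. Let $\zeta=r_1/48$ and take $d\le r_1/64$, so that $3\zeta+4d\le r_1/8$.

Let agents $1,\dots,n$ be correct. Behind them, place a block that adds $2^{-n-1}G$ with input bound 3 and error $\zeta$. Such a block exists for all small $d$. Take the auxiliary argument to be the input sequence $u\in[0,3]^{\mathbb N}$ itself. By (3), for almost every noise sequence there is $T$ such that
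$$\big|x_1^t-B^n\big(G(\pi_{t-1})+2^{n+1}u^t\big)\big|\le3\zeta+d\quad\text{for all }t\ge T,\ p,\ u.\tag{11}$$
So $x_1^t$ is close to $x^e$ when $u^t\ge1$, and close to $F(\pi_{t-1})$ when $u^t=0$.

*Step 3: a timer.* We now generate $u$. Give the last two agents weight $1/2$, so that $v_K\in[0,1]$. Apply to $v_K$ three layers, labeled $\mathrm I$, $\mathrm{II}$, $\mathrm{III}$, with weights
$$\lambda_{\mathrm I}=\frac{\Gamma}{1-d},\qquad\lambda_{\mathrm{II}}=\frac{\Gamma+M}{1+d},\qquad\lambda_{\mathrm{III}}=2.$$
Here $M$ is fixed so that $M-(M+1)/(1+\nu/20)\ge3$, and $\Gamma\ge100M$ will be chosen last. Put
$$D=\lambda_{\mathrm I}(m_{\mathrm I}-1+d)+\lambda_{\mathrm{II}}(1+d-m_{\mathrm{II}})\ge0.$$
By (6), the last two outputs are
$$v_{\mathrm{II}}=(M+v_K-D)^+,\qquad u=(2m_{\mathrm{III}}-v_{\mathrm{II}})^+\in[0,3].\tag{12}$$

Apart from noise, the terms averaged in $e_{\mathrm I}$ are $p+m_{\mathrm I}/2+v_K/(2\lambda_{\mathrm I})\in[0.69,0.91]$. Those averaged in $e_{\mathrm{II}}$ are $p+(v_{\mathrm{II}}+2v_{\mathrm I})/(2\lambda_{\mathrm{II}})\in[1.18,1.45]$. So eventually $e_{\mathrm I}$ lies below $\Theta$ and $e_{\mathrm{II}}$ lies above it. For each of the two layers,
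$$(t-1)\operatorname{dist}(e^t,\Theta)=(1+o(1))S^t,$$
where $S^t$ is the sum of the first $t-1$ terms of a sequence in $[1/20,1/2]$.

Let $\vartheta$ be the distance from $\theta$ to the relevant endpoint of $\Theta$. By (1), its posterior density is proportional to the prior density times
$$\exp\big(-[(1+o(1))S^t\vartheta+(t-1)\vartheta^2/2]/\sigma^2\big).$$
Substitute $\vartheta=\sigma^2s/S^t$. The prior density is continuous and positive, so dominated convergence shows that the posterior mean of $\vartheta$ is $(1+o(1))\sigma^2/S^t$. These estimates are uniform in $p$ and $\Gamma$.

If $t'\ge(1+\nu)t$, then $S^{t'}\ge S^t+\nu t/20\ge(1+\nu/10)S^t$. After increasing $T$, independently of $p$ and $\Gamma$, we therefore have
$$D^t\ge\frac{\sigma^2\Gamma}{t},\qquad D^{t'}\le\frac{D^t}{1+\nu/20}\qquad\text{for }t\ge T,\ t'\ge(1+\nu)t.$$
For fixed $\Gamma$, we also have $D\approx0$, and hence $u\approx0$.

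Let $t_0$ be the first $t\ge T$ with $D^t<M+1$. By (12) and the choice of $M$,
$$t_0>\frac{\sigma^2\Gamma}{M+1},\qquad u^t\ge1\ \text{ for }T\le t<t_0,\qquad u^t=0\ \text{ for }t\ge(1+\nu)t_0.\tag{13}$$

*Step 4: steady states.* Since $u\approx0$, inequality (11) and Lemma 1(i) give $\max|R_w-F|\le3\zeta+d$. By Proposition 1 and (3), a steady state yields a constant solution of (10) with $|\xi-g(a)|\le r_1/8$.

This solution has $|a|=\kappa|\xi|<r_0$. Lemma 5 then forces $|a|<r_1$, so $|\xi|<\eta/4$. By (3), $|x_1-x^\circ|\le\eta/4+3d\le\eta$. This proves (i).

*Step 5: the path.* The date $T$ depends on the noise sequence but not on $\theta^*$ or $\Gamma$. So we can fix a deterministic $T$ for which (11) and (13) hold with probability at least $1-\eta$. Work on this event. The actual expected prices lie in $J$, so both statements apply to them. By (13), taking $\Gamma$ large makes $t_0$ as large as we wish, uniformly on the event.

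In periods $T,\dots,t_0-1$, relations (3), (11), and (13) give $|\xi-(x^e-x^\circ)|\le r_1/8$. Hence at $\tau_1=\log(t_0-1)$, for $\Gamma$ large,
$$|a(\tau_1)|\ge\kappa|x^e-x^\circ|-\frac{r_1}8-2\Big(\frac{T}{t_0-1}\Big)^\delta\ge3r_1.$$

Let $\tau_0=\log((1+\nu)t_0)$. For $\Gamma$ large, $\tau_0-\tau_1\le2\nu=r_1$. The modulus $|a|$ moves at speed at most 2, so $|a(\tau_0)|\ge r_1$.

For $\tau\ge\tau_0$ and $t=\lceil e^\tau\rceil$, we have $u^t=0$ and $|a(\tau)-\mathbf a(\pi_{t-1})|=O(1/t)$. So (3) and (11) give, for $\Gamma$ large,
$$|x_1^t-x^\circ-g(a(\tau))|\le r_1/4,\qquad|\xi(\tau)-g(a(\tau))|\le r_1/4.$$
Lemma 5 now applies. For large $\tau$, let $\chi=(\arg a)/\omega$, using a continuous branch, and extend $\chi$ to earlier dates with slope one. Then $|\chi'-1|\le\delta/(\omega r_0)\le\eta$, and $x^\circ+g(a(\tau))=f(\chi(\tau))$ for large $\tau$. Taking $\tau=\log t$ and recalling the initial change in $f$ proves (ii). *Q.E.D.*
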